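# Half of the quantum Fisher information from randomized measurements with logarithmically many T gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement on single copies can retain at most one half of the quantum Fisher information matrix (QFIM) of a pure state in all directions at once. Zhou and Chen showed that 3-designs retain one quarter for every pure state. Random Clifford circuits are now known to retain one third, while the known routes to $1/2-\varepsilon$ use Haar-random bases or designs of order about $1/\varepsilon$. Here we show that any unitary 2-design, followed by a random circuit with $O(\log(1/\varepsilon))$ $T$ gates, retains $1/2-\varepsilon$ for any number of qubits and parameters. We also show that $\Omega(\log(1/\varepsilon))$ $T$ gates are necessary, even with ancillas and feed-forward. On mixed states of arbitrary rank and spectrum, the same measurement reproduces the Fisher information of the Haar measurement to within $\varepsilon$ times the QFIM.

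| Measurement on $n$ qubits, $d=2^n$ | Fraction of the QFIM guaranteed for all pure states | Cost |
|---|---|---|
| Any 3-design [1] | $\frac{d+2}{4(d+1)}$, sharp [5] | Clifford gates suffice |
| Random Clifford circuit [5, 6] | $\frac13$, sharp | No $T$ gates |
| Any $t$-design, $t$ odd [5] | $\frac12-\frac{2d}{(t+1)(2d+t-1)}$, sharp | Order $t\approx1/\varepsilon$ for error $\varepsilon$ at large $d$ |
| $O(\varepsilon^{-2}\log(1/\varepsilon))$ Haar bases [7] | $\frac12-\varepsilon$ | Exponential in $n$ |
| This work (Theorems 1 and 3) | $\frac12-\varepsilon$ | A 2-design and $\Theta(\log(1/\varepsilon))$ $T$ gates |

*Table I. State-independent individual measurements for multi-parameter metrology.*

## I. Introduction

In multi-parameter quantum metrology, the best measurements for different parameters are usually incompatible, and they depend on the unknown state. Randomized measurements avoid both problems at the price of a constant factor. The aim is a fixed measurement $M$ whose classical Fisher information matrix (CFIM) satisfies $I(M)\succeq cJ$ for every pure state, where $J$ is the QFIM. The Gill–Massar bound forces $c\le1/2$ [2]. The Haar measurement attains $1/2$ [3], but its circuits are exponentially large, and no measurement with finitely many outcomes attains this value [4]. Zhou and Chen [1] gave an efficient alternative by proving $c\ge\frac{d+2}{4(d+1)}$ for every 3-design. They asked whether the constant can be improved and whether 2-designs suffice.

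Much has been learned since (Table I). Yang, Xiao and Zhu [5] found the sharp guarantee for designs of every odd order. In particular, the constant of Ref. [1] cannot be improved for the class of all 3-designs. They, and Li and Liu [6], showed that random Clifford measurements have $c=1/3$ and that a 2-design alone can have $c=O(1/d)$. Xiao, Yang and Zhu [7] reached $c=1/2-\varepsilon$ with a dimension-independent number of Haar-random bases. Other works obtain constant-factor guarantees from shallow circuits [8, 9] or study few-qubit measurements [10]. Near the optimal constant, these results require circuits that are exponential in the qubit number or of a size that grows polynomially with $1/\varepsilon$.

In this work we determine the non-Clifford cost of approaching the optimal constant. A unitary 2-design followed by $O(\log(1/\varepsilon))$ $T$ gates and $O(\log^2(1/\varepsilon))$ Clifford gates gives $c=1/2-\varepsilon$ (Theorem 1). For example, a circuit of size $O(n^2)$ with $O(n)$ $T$ gates comes within $2^{-n}$ of the optimum. The same measurement approximates the CFIM of the Haar measurement on all mixed states (Theorem 2). Finally, the number of $T$ gates is optimal up to a constant factor for every $n$ (Theorem 3).

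Two existing ideas enter the construction. A few non-Clifford gates are known to upgrade random Clifford circuits to approximate designs [11, 12]. Repeated dimension reduction with gradually increasing independence is a method from classical pseudorandomness [13–16]. Our phase generator is closest to the work of Gopalan, Kane and Meka [16], which also approximates characteristic functions. Those works minimize the number of random bits. We minimize the number of nonlinear gates, and we give a self-contained analysis.

## II. Informal Overview

Consider a pure state $|\psi\rangle$ moving in a unit direction $|\phi\rangle\perp|\psi\rangle$. Describe a rank-one measurement by a random vector $|g\rangle$ with $\mathbb E|g\rangle\langle g|=\mathbb 1$, and put $a=\langle g|\psi\rangle$ and $b=\langle g|\phi\rangle$. Then

$$\frac{I(M)}{J}=\mathbb E\,\frac{[\mathrm{Re}(\bar ab)]^2}{|a|^2}.\tag{1}$$

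If $a$ and $b$ are independent standard complex Gaussians, this equals $1/2$. A design matches finitely many moments, which control the ratio poorly. Indeed, a $t$-design can give the event $a=0$ a probability of about $2/t$ [5]. We therefore approximate the characteristic function of $g$ instead.

A 2-design spreads any fixed vector over the computational basis. If we then apply independent random phases to the $2^k$ basis states of $k$ qubits, followed by Hadamard gates, each amplitude is a sum of many small independent terms. Its characteristic function is Gaussian up to an error $2^{-\Omega(k)}$. However, a table of $2^k$ random phases costs exponentially many gates.

We shrink the table by hashing the $k$-bit label to $k/2$ bits, then to $k/4$ bits, and so on. To keep the error at $2^{-k}$, the $j$th hash needs $O(2^j)$-wise independence. It is then a polynomial of degree $O(2^j)$ on $O(k2^{-j})$ bits, which can be evaluated with $O(k2^{-j/2})$ Toffoli gates. These costs sum to $O(k)$. The final table has only $k$ entries and also costs $O(k)$ $T$ gates.

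For the converse, a circuit with few $T$ gates can realize only a limited set of measurement directions on a qubit. One direction must then carry appreciable weight, and that weight is wasted on the state orthogonal to it.

## III. Preliminaries

### A. Multi-parameter estimation

Let $\rho_\theta$ be a differentiable family of states, with $\theta$ in an open subset of $\mathbb R^m$. For a positive operator-valued measure (POVM) $M=\{M_x\}$ with probabilities $p_x=\mathrm{Tr}(\rho_\theta M_x)$,

$$I(M)_{ij}=\sum_{x:\,p_x>0}\frac{\partial_ip_x\,\partial_jp_x}{p_x},\qquad J_{ij}=\tfrac12\mathrm{Tr}(\rho_\theta\{L_i,L_j\}).$$

The symmetric logarithmic derivatives (SLDs) $L_i$ satisfy $\partial_i\rho_\theta=\frac12\{L_i,\rho_\theta\}$. The smallest mean squared error matrix of a locally unbiased estimator is $I(M)^{-1}$.

Inequalities between these matrices can be checked one direction at a time. In proofs we fix a direction, write $\dot\rho$ and $L$ for the corresponding derivative and SLD, and treat $I(M)$ and $J=\mathrm{Tr}(\rho L^2)$ as scalars.

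We write $M_x=q_xG_x$ for a probability distribution $q$. Thus a POVM is a random operator $G\succeq0$ with $\mathbb EG=\mathbb 1$, and

$$I(M)=\mathbb E\,\frac{\mathrm{Tr}(\dot\rho G)^2}{\mathrm{Tr}(\rho G)},\tag{2}$$

where the ratio is zero when the denominator vanishes.

Let $z$ be a standard complex Gaussian vector. For vectors $w$ and operators $A,B\succeq0$,

$$\mathbb E e^{2i\mathrm{Re}\langle w|z\rangle}=e^{-\|w\|^2},\quad \mathbb Ee^{-\langle z|A|z\rangle}=\frac1{\det(\mathbb 1+A)},\quad \mathbb E\langle z|B|z\rangle e^{-\langle z|A|z\rangle}=\frac{\mathrm{Tr}[B(\mathbb 1+A)^{-1}]}{\det(\mathbb 1+A)}.\tag{3}$$

The ratio in Eq. (2) is homogeneous of degree one in $G$, and the length of $z$ is independent of its direction. Hence $G=|z\rangle\langle z|$ has the same CFIM as the Haar measurement $M^{\rm Haar}$. By Eq. (1), $I(M^{\rm Haar})=J/2$ for pure states.

### B. Previous results

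We use the following facts. Here $T=\mathrm{diag}(1,e^{i\pi/4})$, and a Toffoli gate costs seven $T$ gates.

**(F1) Diagonal unitaries** [17, Theorem 1.2]. Any $K\times K$ diagonal unitary on $\log_2K$ qubits can be implemented to operator-norm error $\gamma$ with $O(\sqrt{K\log(1/\gamma)}+\log(1/\gamma))$ $T$ gates and ancillas, and $O(K\log(1/\gamma))$ Clifford gates.

**(F2) Field multiplication** [18]. Multiplication in $\mathbb F_{2^b}$ has bilinear complexity $O(b)$. That is, the bits of $xy$ are $\mathbb F_2$-linear combinations of $O(b)$ products of a linear form in $x$ with a linear form in $y$.

**(F3) Stabilizer states.** Every stabilizer state is a multiple of a vector with entries in $\{0,\pm1,\pm i\}$ [20]. The *nullity* of a nonzero vector is its number of qubits minus $\log_2$ of the number of Pauli operators that fix it. Nullity vanishes exactly for multiples of stabilizer states. It does not increase under Clifford gates, computational-basis projections, or adding or removing a qubit in a basis state [21].

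### C. Definition of approximately Gaussian measurements

**Definition 1.** A POVM, written as a random operator $G$, is *$\delta$-Gaussian* if for every $A\succeq0$,

$$\left|\mathbb Ee^{-\mathrm{Tr}(AG)}-\det(\mathbb 1+A)^{-1}\right|\le\delta\,(1+\mathrm{Tr}A).\tag{4}$$

The restriction of a $\delta$-Gaussian POVM to a subspace is again $\delta$-Gaussian. We may therefore pad the input with qubits in the state $|0\rangle$. For the same reason, Theorems 1 and 2 apply in any dimension once the system is encoded in qubits.

## IV. Pure states

Our main result is the following.

**Theorem 1.** *For every $n\ge1$ and $0<\varepsilon<1/2$ there is a state-independent POVM $M$ on $n$ qubits, with finitely many outcomes, such that for every pure $\rho_\theta$ and every number of parameters,*

$$\left(\tfrac12-\varepsilon\right)J\preceq I(M)\preceq\left(\tfrac12+\varepsilon\right)J.\tag{5}$$

*For some $k=O(\log(1/\varepsilon))$, the measurement consists of three steps:*

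1. *Apply a unitary drawn from any finite unitary 2-design on $\max\{n,k\}$ qubits, such as the Clifford group.*
2. *Apply to $k$ of the qubits a random circuit with $O(k)$ $T$ gates, $O(k)$ ancillas and $O(k^2)$ Clifford gates.*
3. *Measure in the computational basis.*

*All implicit constants are absolute.*

As in any randomized measurement, the random choices are recorded as part of the outcome.

We first describe the circuit in step 2. Throughout, $k$ is a power of two that exceeds a sufficiently large absolute constant. Let $\ell$ be the largest integer with $2^{k/2^\ell}\ge k^{64}$, and set

$$D_j=2^{k/2^j},\quad t_j=1280\cdot2^j\quad(0\le j\le\ell),\qquad D_{\ell+1}=k,\quad t_{\ell+1}=64k.\tag{6}$$

For $j=1,\dots,\ell+1$, independently choose a uniformly random polynomial of degree less than $t_j$ over $\mathbb F_{D_{j-1}}$. Identify field elements with bit strings. From the value of the polynomial at $x$, read $\log_2D_j$ bits as a label $h_j(x)$ and two further bits as a phase $\sigma_j(x)\in\{\pm1,\pm i\}$. The pairs $(h_j(x),\sigma_j(x))$ are uniform and $t_j$-wise independent as $x$ varies.

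Next choose $k$ independent uniform points $\omega^{(\ell+1)}_b$ on the unit circle, and define

$$\omega^{(j-1)}_x=\sigma_j(x)\,\omega^{(j)}_{h_j(x)},\qquad W=\sum_{x\in\{0,1\}^k}\omega^{(0)}_x|x\rangle\langle x|.\tag{7}$$

Step 2 applies a Clifford+$T$ approximation of $W$, followed by Hadamard gates $H^{\otimes k}$.

The proof rests on two lemmas. The first, proved in Appendix A, holds for pure and mixed states alike.

**Lemma 1.** *If $M$ is $\delta$-Gaussian with $0<\delta\le1$, then for every $\rho_\theta$,*

$$-42\,\delta^{1/5}J\preceq I(M)-I(M^{\rm Haar})\preceq42\,\delta^{1/5}J.$$

The second is proved in Appendix B. Call $u\in\mathbb C^D$ *flat* if

$$\|u\|_\infty\le D^{-1/8}\quad\text{and}\quad\big|\|u\|^2-1\big|\le2D^{-1/8}.$$

**Lemma 2.** *For every flat $u\in\mathbb C^{2^k}$ and every $\xi\ge0$,*

$$\Big|\mathbb E\exp\Big(2i\xi\,\mathrm{Re}\sum_x\omega^{(0)}_xu_x\Big)-e^{-\xi^2}\Big|\le2^{-k/15}.$$

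*Proof of Theorem 1.* By padding, assume $n\ge k$. Put $d=2^n$ and $D=2^k$, and let $U$ be drawn from the 2-design.

*The ideal measurement.* Suppose first that $W$ is applied exactly. The POVM is $G=|g\rangle\langle g|$, where

$$\langle g|=\sqrt d\,\langle a,y|\,(H^{\otimes k}W\otimes\mathbb 1)\,U$$

and $(a,y)\in\{0,1\}^k\times\{0,1\}^{n-k}$ is uniform and independent of $U$ and $W$. For a unit vector $\psi$,

$$\langle g|\psi\rangle=\sum_x\omega^{(0)}_xu_x,\qquad u_x=\sqrt{d/D}\,(-1)^{a\cdot x}\langle x,y|U|\psi\rangle.$$

The vector $u$ is independent of $W$. Averaging over $y$ gives $\mathbb E\|u\|^2=1$, and the 2-design property gives

$$\mathbb E|u_x|^2|u_{x'}|^2\le(1+\delta_{xx'})/D^2.\tag{8}$$

Hence $\mathbb E\sum_x|u_x|^4\le2/D$ and $\mathrm{Var}\|u\|^2\le1/D$. By the inequalities of Markov and Chebyshev, $u$ is flat except with probability $3D^{-1/2}$. Lemma 2 then gives, for every vector $w=\xi\psi$,

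$$\big|\mathbb Ee^{2i\mathrm{Re}\langle g|w\rangle}-e^{-\|w\|^2}\big|\le2^{-k/15}+6\cdot2^{-k/2}\le2^{-k/16}.$$

Substitute $w=A^{1/2}z$ and average over an independent Gaussian $z$. By Eq. (3),

$$\big|\mathbb Ee^{-\mathrm{Tr}(AG)}-\det(\mathbb 1+A)^{-1}\big|\le2^{-k/16}\qquad\text{for all }A\succeq0.\tag{9}$$

*The gate count.* We evaluate a polynomial of degree less than $t$ over $\mathbb F_{2^b}$ by the method of Paterson and Stockmeyer [19]. With $s=\lceil\sqrt t\,\rceil$, compute and store $x^2,\dots,x^s$. Write the polynomial as $\sum_{l<s}f_l(x)(x^s)^l$ with $\deg f_l<s$, and apply Horner's rule in $x^s$.

The coefficients are classical, so each $f_l(x)$ is an $\mathbb F_2$-affine function of the stored powers and needs only CNOT and NOT gates. At most $2s$ field multiplications remain. By (F2), each takes $O(b)$ Toffoli gates and $O(b^2)$ CNOT gates. The evaluation therefore uses $O(b\sqrt t)$ Toffoli gates and ancillas, and $O(tb^2)$ Clifford gates.

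At level $j\le\ell$ we have $b=k/2^{j-1}$. At level $\ell+1$ we have $b<128\log_2k$, by the maximality of $\ell$. The total number of Toffoli gates and ancillas is

$$\sum_{j=1}^{\ell}O(k2^{-j/2})+O(\sqrt k\log k)=O(k).$$

The Clifford gates number $\sum_jO(k^22^{-j})+O(k\log^2k)=O(k^2)$.

Once all labels are computed, apply each $\sigma_j$ with the Clifford gates $\mathrm{diag}(1,i)$ and $Z$. Apply $\mathrm{diag}(\omega^{(\ell+1)})$ to the last label, and then uncompute the labels. For this diagonal gate, round the $k$ angles to multiples of $2\pi\cdot2^{-2k}$ and use (F1) with $K=k$ and $\gamma=2^{-2k}$. This takes $O(k)$ $T$ gates and ancillas and $O(k^2)$ Clifford gates. After rounding, the ensemble of circuits is finite.

*The synthesis error.* The circuit implements $W$ to error at most $8\cdot2^{-2k}$. After the ancillas are discarded, each POVM element on the $k$ qubits has changed by at most $16\cdot2^{-2k}$ in operator norm. So the implemented POVM $\tilde G$ satisfies, for $A\succeq0$,

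$$|\mathrm{Tr}[A(\tilde G-G)]|\le16\cdot2^{-2k}\,d\;\mathrm{Tr}\big[AU^\dagger(\mathbb 1\otimes|y\rangle\langle y|)U\big].$$

The average of the right-hand side over $y$ is $16\cdot2^{-k}\,\mathrm{Tr}A$. Since $e^{-x}$ is 1-Lipschitz for $x\ge0$, Eq. (9) shows that $\tilde G$ is $2^{-k/16}$-Gaussian.

Take the smallest allowed $k$ with $42\cdot2^{-k/80}\le\varepsilon$. Lemma 1 gives

$$-\varepsilon J\preceq I(M)-I(M^{\rm Haar})\preceq\varepsilon J.\tag{10}$$

For pure states this is Eq. (5). ∎

The design enters only through Eq. (8). An extra factor $1+2^{-k}$ there changes the probability bound for flatness only by a constant. Approximate 2-designs with relative error $2^{-k}$ therefore suffice, and step 1 can be a one-dimensional Clifford circuit of depth $O(\log(n/\varepsilon))$ [22].

## V. Mixed states

Purity was used only in the last line of the proof above. This leads to a statement for all states.

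**Theorem 2.** *The measurement of Theorem 1 satisfies Eq. (10) for every $\rho_\theta$, of any rank and spectrum. If all nonzero eigenvalues of $\rho_\theta$ are at least $\mu$, then*

$$I(M)\succeq\left(\frac\mu2-\varepsilon\right)J.\tag{11}$$

For such states, the estimators of Ref. [1] give the constant $\mu/(2\mu+2)$ in large dimension. The constant $\mu/2$ is the best possible when $1/\mu$ is an integer smaller than $d$ (Sec. VII).

*Proof.* Equation (10) has been proved, so it remains to show $I(M^{\rm Haar})\succeq\mu J/2$. Let $\rho=\sum_{a=1}^r\lambda_a|a\rangle\langle a|$ have support projector $\Pi$, and put $p=\langle z|\rho|z\rangle$. Write $\dot\rho=X+Y$, where

$$X=\Pi\dot\rho\Pi,\qquad Y=\sum_a\big(|a\rangle\langle y_a|+|y_a\rangle\langle a|\big),\qquad\Pi|y_a\rangle=0.$$

The quantum Fisher information splits as $J_X+J_Y$. The Haar Fisher information splits as $I_X+I_Y$, because the cross term changes sign when $(\mathbb 1-\Pi)z$ does.

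For $Y$, averaging over $(\mathbb 1-\Pi)z$ and over the phases of the $z_a$ gives

$$I_Y=2\sum_a\|y_a\|^2\,\mathbb E\frac{|z_a|^2}{p},\qquad J_Y=4\sum_a\frac{\|y_a\|^2}{\lambda_a}.$$

The variables $s_a=|z_a|^2/\|\Pi z\|^2$ have $\mathbb Es_a=1/r$ and $\mathbb Es_as_b=(1+\delta_{ab})/[r(r+1)]$. By Cauchy–Schwarz,

$$\mathbb E\frac{|z_a|^2}{p}=\mathbb E\frac{s_a}{\sum_b\lambda_bs_b}\ge\frac{(\mathbb Es_a)^2}{\mathbb E\,s_a\sum_b\lambda_bs_b}=\frac{1+1/r}{1+\lambda_a}\ge\frac\mu{\lambda_a}.$$

The last step uses $1/r\ge\mu$ and $\lambda_a\ge\mu$. Thus $I_Y\ge\mu J_Y/2$.

If $X\ne0$, then $r\ge2$ and $\mu\le1/2$. Let $L_X$ be the SLD of $X$ on the support. As in Ref. [1], use the shadow statistic $Z=\langle z|L_X|z\rangle-\mathrm{Tr}L_X$. Wick's formula gives

$$\mathbb E\langle z|X|z\rangle Z=J_X,\qquad\mathbb E\,pZ^2=\mathrm{Tr}L_X^2+2J_X\le(\mu^{-1}+2)J_X.$$

By Cauchy–Schwarz, $I_X\ge\mu J_X/(1+2\mu)\ge\mu J_X/2$. ∎

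## VI. Optimality of the T count

We now consider any individual measurement built from Clifford gates, ancillas in the state $|0\rangle$, computational-basis measurements, classical randomness and feed-forward. Each run may also use at most $N_T$ non-Clifford gates.

**Theorem 3.** *Suppose such a measurement on $n$ qubits satisfies $I(M)\succeq cJ$ for every pure $\rho_\theta$.*

1. *If the non-Clifford gates are $T$ gates, then $c\le\frac12-2^{-8N_T-13}$.*
2. *If they are $Z$ rotations by arbitrary angles and $n>N_T$, then $c\le\frac12-2^{-N_T}/24$.*

Part 2 shows that, on many qubits, the logarithmic cost persists even when arbitrary rotations are available exactly.

*Proof.* We use the loss caused by outcomes of probability zero, as in Refs. [4, 5]. Measure every qubit at the end and keep the whole record. This can only increase the CFIM. It makes the POVM rank one, $M_x=|v_x\rangle\langle v_x|$, where $v_x$ is obtained by running the branch $x$ backwards from a basis state. Sums below become integrals if the randomness is continuous.

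At a state $\psi$, take the $2(d-1)$ directions $\phi_a$ and $i\phi_a$, where $\{\phi_a\}$ is an orthonormal basis of $\psi^\perp$. Then $J=4\cdot\mathbb 1$, and Eq. (1) gives

$$\mathrm{Tr}[J^{-1}I(M)]=\sum_{x:\langle v_x|\psi\rangle\ne0}\ \sum_a|\langle v_x|\phi_a\rangle|^2=d-1-w(\psi),\qquad w(\psi):=\sum_{x:\langle v_x|\psi\rangle=0}\|v_x\|^2.$$

Therefore

$$c\le\frac12-\frac{w(\psi)}{2(d-1)}.\tag{12}$$

For part 1, fix all input qubits but one to $|0\rangle$, so that $d=2$. In each branch, replace every $T$ gate using

$$T=(\mathbb 1\otimes\langle0|)\,\mathrm{CNOT}\,(\mathbb 1\otimes|\mathsf T\rangle),\qquad|\mathsf T\rangle=|0\rangle+e^{i\pi/4}|1\rangle.$$

By (F3), $\langle v_x|$ is a multiple of $\langle s|(\mathbb 1\otimes|\mathsf T\rangle^{\otimes N_T})$ for a stabilizer state $s$. Up to a common factor, each of its two components is thus a sum of at most $2^{N_T}$ eighth roots of unity. Such a sum has the form $\sum_{l=0}^3n_le^{i\pi l/4}$ with integers $|n_l|\le2^{N_T}$.

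The vectors $v_x$ therefore lie on at most $(2^{N_T+1}+1)^8\le2^{8N_T+13}$ complex lines. Since $\sum_x\|v_x\|^2=2$, one line carries weight at least $2^{-8N_T-12}$. Apply Eq. (12) to the state orthogonal to that line.

For part 2, a $Z$ rotation raises the nullity by at most one, because it preserves the stabilizers that commute with that $Z$. By (F3), each nonzero $v_x$ is fixed by a group of $K=2^{n-N_T}\ge2$ Pauli operators.

Let $\psi$ be a uniformly random stabilizer state, and let $R$ count the non-identity elements of this group that fix $\psi$ up to sign. One such element does so with probability $1/(d+1)$. Conditioned on this, a second one does so with probability $1/(d/2+1)$. Hence

$$\mathbb ER=\frac{K-1}{d+1},\qquad\mathbb ER^2=\Big(1+\frac{K-2}{d/2+1}\Big)\mathbb ER\le3\,\mathbb ER.$$

It follows that $\Pr[R>0]\ge(\mathbb ER)^2/\mathbb ER^2\ge\mathbb ER/3$.

Given the stabilizer group of $\psi$ up to signs, the sign of any chosen non-identity element is uniform. A shared element with opposite signs forces $\langle v_x|\psi\rangle=0$, so this event has probability at least $\mathbb ER/6$. As $\sum_x\|v_x\|^2=d$, some stabilizer state has $w(\psi)\ge d(K-1)/[6(d+1)]$. Equation (12) now gives

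$$\frac12-c\ge\frac{K-1}{12d}\ge\frac{2^{-N_T}}{24}.\qquad∎$$

Taking the Clifford group in Theorem 1, we obtain the trade-off between $T$ gates and precision.

**Corollary 1.** *With at most $N_T$ $T$ gates, the best fraction of the QFIM that one individual measurement retains for all pure $n$-qubit states is $\frac12-2^{-\Theta(N_T+1)}$, uniformly in $n$.*

## VII. Examples

**Subspace estimation.** Let $\rho_\theta=\Pi_\theta/r$, where $\Pi_\theta$ is an unknown projector of rank $r<d$. There are $m=2r(d-r)$ parameters, and $r=1$ is pure-state tomography. Every individual measurement, even one tailored to the state, obeys $\mathrm{Tr}[J^{-1}I]\le d-r$ [1, Appendix D]. Hence $I\succeq cJ$ requires $c\le1/(2r)$, and $\mathrm{Tr}[JI^{-1}]\ge2rm$. Theorem 2 with accuracy $\varepsilon/(2r)$ gives

$$\mathrm{Tr}[J\,I(M)^{-1}]\le\frac{2rm}{1-\varepsilon}.$$

A state-independent measurement with $O(\log(r/\varepsilon))$ $T$ gates is therefore optimal up to a factor $1/(1-\varepsilon)$ at every rank.

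**Hamiltonian estimation.** Apply $\exp(-i\sum_j\theta_jP_j)$ to half of a maximally entangled state, where $P_j$ runs over the $d^2-1$ non-identity Pauli operators. At $\theta=0$ one has $J=4\cdot\mathbb 1$, and Ref. [1] bounds the total mean squared error by $d^2-1$. Theorem 1 lowers this bound to $(d^2-1)/(2-4\varepsilon)$.

## VIII. Conclusions and outlook

We have shown that efficient randomized measurements approach the optimal constant $1/2$ exponentially fast in the number of $T$ gates, and that no faster rate is possible. The randomization of the full system only has to be a 2-design. The non-Clifford part has a size independent of the system.

Several questions remain. First, our constants are large and have not been optimized, and the exact exponent in Corollary 1 is unknown. Second, we do not know whether a simpler circuit achieves exponential convergence, for example one layer of $T$ gates between two random Clifford circuits. Finally, it is open whether efficient circuits can be combined with the dimension-independent number of bases of Refs. [6, 7].

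## Appendix A: Proof of Lemma 1

Fix a direction. If $J=0$, then $\dot\rho=0$ and there is nothing to prove, so rescale to $J=1$. Define

$$\rho_\pm=\tfrac14(\mathbb 1\pm L)\rho(\mathbb 1\pm L),\qquad B=\rho+L\rho L=2(\rho_++\rho_-).$$

These operators are positive semidefinite, with $\mathrm{Tr}\rho_\pm=1/2$, $\mathrm{Tr}B=2$ and $\rho_+-\rho_-=\dot\rho$. Put

$$p=\mathrm{Tr}(\rho G),\qquad p_\pm=\mathrm{Tr}(\rho_\pm G),\qquad w=\mathrm{Tr}(BG),\qquad f=(p_+-p_-)^2/p,$$

so that $I(M)=\mathbb Ef$. Since $p_+-p_-=\mathrm{Re}\,\mathrm{Tr}(L\rho G)$, Cauchy–Schwarz gives $(p_+-p_-)^2\le p\,\mathrm{Tr}(L\rho LG)$. In particular, $f\le w$.

For $0<\eta\le1$, we approximate $f$ by

$$F=\Big(\frac{e^{-\eta p_-}-e^{-\eta p_+}}{\eta}\Big)^2\int_0^{1/\eta}e^{-sp}\,ds.$$

By the mean value theorem, $F=fe^{-2\eta p_*}(1-e^{-p/\eta})$ for some $0\le p_*\le w/2$. Therefore

$$0\le f-F\le w(1-e^{-\eta w})+we^{-\eta w}e^{-p/\eta}.$$

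Let $w_\eta=(1-e^{-\eta w})/\eta$. Then $we^{-\eta w}\le w_\eta\le w$. By concavity of the integrand,

$$w-w_\eta=\int_0^w(1-e^{-\eta s})\,ds\ge\tfrac12w(1-e^{-\eta w}).$$

Consequently,

$$0\le f-F\le R:=2(w-w_\eta)+w_\eta e^{-p/\eta}.\tag{A1}$$

Write $\mathbb E_z$ for the expectation when $G=|z\rangle\langle z|$. We have $2(w-w_\eta)\le\eta w^2$ and $\mathbb E_zw^2=(\mathrm{Tr}B)^2+\mathrm{Tr}B^2\le8$. By Eq. (3), $\mathbb E_zwe^{-p/\eta}\le2/\det(\mathbb 1+\rho/\eta)\le2\eta$. Hence $\mathbb E_zR\le10\eta$.

Each of $F$ and $R-2w$ is a constant plus a signed mixture of functions $e^{-\mathrm{Tr}(AG)}$. The total absolute weight of the mixture is at most $4\eta^{-3}$, and every $A$ that occurs satisfies $A\succeq0$ and $1+\mathrm{Tr}A\le4/\eta$. Also $\mathbb Ew=\mathbb E_zw=2$. Equation (4) therefore gives

$$|\mathbb EF-\mathbb E_zF|\le16\delta\eta^{-4},\qquad|\mathbb ER-\mathbb E_zR|\le16\delta\eta^{-4}.$$

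Together with Eq. (A1), this yields $|\mathbb Ef-\mathbb E_zf|\le10\eta+32\delta\eta^{-4}$. Take $\eta=\delta^{1/5}$. ∎

## Appendix B: Proof of Lemma 2

### 1. Notation

Each hash defines a linear map $S_j:\mathbb C^{D_{j-1}}\to\mathbb C^{D_j}$, known as a count sketch [23]:

$$(S_jw)_b=\sum_{x:\,h_j(x)=b}\sigma_j(x)w_x.$$

Let $S_j^*$ be the same map with fully independent uniform pairs $(h(x),\sigma(x))$. Define

$$\chi_j(w)=\mathbb E\exp\Big(2i\,\mathrm{Re}\sum_x\omega^{(j)}_xw_x\Big).$$

Equation (7) gives

$$\chi_{j-1}(w)=\mathbb E\,\chi_j(S_jw).\tag{B1}$$

For a probability measure $\nu$ on the closed unit disc, complex numbers $\zeta,\alpha$ and a vector $w$, put

$$\varphi_\nu(\zeta,\alpha)=\int e^{2i\zeta\,\mathrm{Re}(y\alpha)}\,d\nu(y),\qquad\Phi_\nu(w)=\prod_x\varphi_\nu(1,w_x).$$

For a vector $Y$ with entries in the disc, let $\nu_Y$ be the law of $\sigma Y_h$ for a uniform pair $(h,\sigma)$. Independence gives

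$$\mathbb E\exp\Big(2i\,\mathrm{Re}\sum_bY_b(S_j^*w)_b\Big)=\Phi_{\nu_Y}(w).\tag{B2}$$

Call $\nu$ *balanced* if it is supported on the unit circle and invariant under multiplication by $i$. If all $|Y_b|=1$, then $\nu_Y$ is balanced.

For balanced $\nu$ we have $\varphi_\nu(\zeta,\alpha)=1-\zeta^2|\alpha|^2+O(\zeta^4)$. So the entire function $e^{\zeta^2|\alpha|^2}\varphi_\nu(\zeta,\alpha)-1$ vanishes to fourth order at $\zeta=0$. It is bounded by $e^3+1<22$ when $|\zeta\alpha|\le1$. The Schwarz lemma gives

$$\big|e^{\zeta^2|\alpha|^2}\varphi_\nu(\zeta,\alpha)-1\big|\le22\,|\zeta\alpha|^4\qquad\text{for }|\zeta\alpha|\le1.\tag{B3}$$

All flat vectors below have dimension at least $k^{64}$, so their squared norms lie in $[1/2,2]$.

### 2. Intermediate levels

Fix $1\le j\le\ell$, and write $D=D_j$, $t=t_j$ and $\tau=D^{-1/8}$. By Eq. (6),

$$D_{j-1}=D^2,\qquad2t\le k^2\le\tau^{-1/4},\qquad\tau^{t/160}=2^{-k}.\tag{B4}$$

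**Lemma S1.** *Let $u\in\mathbb C^{D^2}$ be flat. Let $v=S_ju$ or $v=S_j^*u$, and put $Q=\|v\|^2-\|u\|^2$. Except with probability $2\tau^{t/4}\le2^{-k}$,*

$$\|v\|_\infty\le\tau\quad\text{and}\quad|Q|\le\tau.\tag{B5}$$

*On this event $v$ is flat.*

*Proof.* We use a moment expansion in the style of Ref. [24]. Flatness gives $\|u\|_\infty\le\tau^2$, and so $\sum_x|u_x|^r\le2\tau^{2r-4}$ for $r\ge2$.

Both moments below expand into terms with $t$ indices, so $t$-wise independence suffices. We group the terms by which indices coincide, which gives at most $t^t$ patterns. A pattern in which some index occurs only once contributes zero, since $\mathbb E\sigma(x)=0$.

In $\mathbb E|v_b|^t$, a class of $r\ge2$ equal indices contributes at most $D^{-1}\sum_x|u_x|^r\le2\tau^{2r}$. Hence $\mathbb E|v_b|^t\le(2t\tau^2)^t$, and

$$\Pr[\|v\|_\infty>\tau]\le\tau^{-8}(2t\tau)^t\le\tau^{3t/4-8}\le\tau^{t/4}.$$

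Next,

$$Q=\sum_{x\ne x'}\mathbf 1[h(x)=h(x')]\,\sigma(x)\overline{\sigma(x')}\,u_x\bar u_{x'}.$$

A contributing pattern in $\mathbb EQ^{t/2}$ is a multigraph with $t/2$ edges, no loops and all degrees at least two. Suppose it has $V$ vertices and $C$ connected components. Then $V\le t/2$. Every component has at least two edges, so $C\le t/4$.

The hash is constant on each component with probability $D^{-(V-C)}\le\tau^{4(V-C)}$. Summing the factors $|u_x|$ over the values of the indices gives at most $2^V\tau^{2t-4V}$. The pattern thus contributes at most $2^V\tau^{2t-4C}\le(2\tau)^t$. Since $t/2$ is even, Markov's inequality gives

$$\Pr[|Q|>\tau]\le(2t\tau)^t\,\tau^{-t/2}\le\tau^{t/4}.$$

Finally, Eq. (B5) implies $\big|\|v\|^2-1\big|\le\tau+2\tau^2\le2\tau$, so $v$ is flat. ∎

**Lemma S2.** *For flat $u\in\mathbb C^{D^2}$, balanced $\nu$ and $0\le\xi\le\sqrt k$,*

$$\big|\mathbb E\Phi_\nu(\xi S_ju)-\mathbb E\Phi_\nu(\xi S_j^*u)\big|\le10\cdot2^{-k}.$$

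*Proof.* Let $v$ be either sketch of $u$, and consider the entire function

$$\Psi(\zeta)=e^{\zeta^2\xi^2\|u\|^2}\prod_b\varphi_\nu(\zeta,\xi v_b)=\sum_{l\ge0}a_l(v)\,\zeta^l.$$

Each $a_l$ is a polynomial of degree at most $l$ in the entries of $v$ and $\bar v$. Also $\Phi_\nu(\xi v)=e^{-\xi^2\|u\|^2}\Psi(1)$. Set $K=t/40$ and

$$P(v)=e^{-\xi^2\|u\|^2}\sum_{l<K}a_l(v).$$

By $t$-wise independence, $\mathbb EP(v)$ is the same for the two sketches. It therefore suffices to show $\mathbb E|\Phi_\nu(\xi v)-P(v)|\le5\cdot2^{-k}$ for each. By Eq. (B4), $\xi\le\tau^{-1/8}$ and $\tau^{K/4}=2^{-k}$.

Suppose Eq. (B5) holds, and let $|\zeta|=\tau^{-1/4}$. Then $|\zeta\xi v_b|\le1$, and Eq. (B3) gives

$$|\Psi(\zeta)|\le\exp\Big(|\zeta\xi|^2|Q|+22|\zeta\xi|^4\sum_b|v_b|^4\Big)\le\exp\big(\tau^{1/4}+44\tau^{1/2}\big)\le2.$$

Cauchy's estimate gives $|a_l|\le2\tau^{l/4}$. On this event, therefore, $|\Phi_\nu(\xi v)-P(v)|\le4\tau^{K/4}=4\cdot2^{-k}$.

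Outside this event, we use the bound $\|v\|_1\le\|u\|_1\le\sqrt2\,\tau^{-8}$, which always holds. For $|\zeta|=\tau^9$ it gives

$$|\Psi(\zeta)|\le\exp\big(2|\zeta\xi|^2+2|\zeta\xi|\,\|v\|_1\big)\le2.$$

Hence $|a_l|\le2\tau^{-9l}$ and $|P(v)|\le\tau^{-9K}$, while $|\Phi_\nu|\le1$. By Lemma S1, the failure of Eq. (B5) contributes at most $2\tau^{-9K}\cdot2\tau^{10K}\le2^{-k}$ to the expectation. ∎

### 3. The last level

**Lemma S3.** *Let $u\in\mathbb C^{D_\ell}$ be flat, and let $\nu_\ell$ be the random balanced measure $\nu_Y$ with $Y=\omega^{(\ell+1)}$. Then*

$$|\chi_\ell(\xi u)-\mathbb E\Phi_{\nu_\ell}(\xi u)|\le2^{-k}\quad\text{for }0\le\xi\le\sqrt k,$$

$$|\chi_\ell(\xi u)|\le2^{-k}+0.95^k\quad\text{for }\xi\ge\sqrt k.$$

*Proof.* Put $t=64k$ and $v=S_{\ell+1}u$. Fix any $Y\in\mathbb C^k$ with $|Y_b|\le1$, and let $\xi\le\sqrt k$. The variable $Z=2\xi\,\mathrm{Re}\sum_bY_bv_b$ is a sum of $t$-wise independent symmetric terms, bounded by $2\xi|u_x|$. The squares of these bounds sum to at most $8k$.

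The first $t$ moments of $Z$ equal those of the fully independent sum. Khintchine's inequality thus gives $\mathbb EZ^t\le(t-1)!!\,(8k)^{t/2}$. Expanding $e^{iZ}$ to order $t-1$ and using Eq. (B2), we obtain

$$\big|\mathbb Ee^{iZ}-\Phi_{\nu_Y}(\xi u)\big|\le\frac{2\,\mathbb EZ^t}{t!}\le2\Big(\frac{8ek}{t}\Big)^{t/2}\le2^{-k}.\tag{B6}$$

Averaging over $Y=\omega^{(\ell+1)}$ proves the first claim.

For the second claim, average over the uniform phases first. This gives $\chi_\ell(\xi u)=\mathbb E\prod_b\mathcal J_0(2\xi|v_b|)$, where $\mathcal J_0$ is the Bessel function. It decreases from $1$ to its first zero, and has absolute value below $1/2$ afterwards. Hence

$$|\mathcal J_0(s')|\le\tfrac34+\tfrac14\mathcal J_0(s)\qquad\text{for }s'\ge s\ge0.$$

Let the $Y_b$ now be independent, equal to $0$ with probability $3/4$ and uniform on the circle otherwise. For $\xi\ge\sqrt k$, Eq. (B6) at frequency $\sqrt k$ gives

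$$|\chi_\ell(\xi u)|\le\mathbb E\prod_b\Big[\tfrac34+\tfrac14\mathcal J_0(2\sqrt k|v_b|)\Big]=\mathbb Ee^{2i\sqrt k\,\mathrm{Re}\sum_bY_bv_b}\le2^{-k}+\mathbb E_Y\Phi_{\nu_Y}(\sqrt k\,u).$$

Suppose $Y$ has $N$ nonzero entries. We have $2\sqrt k|u_x|\le1$, and $0\le\cos s\le1-s^2/4$ for $|s|\le1$. Therefore

$$0\le\varphi_{\nu_Y}(1,\sqrt k\,u_x)\le1-N|u_x|^2/2,$$

which gives $\Phi_{\nu_Y}(\sqrt k\,u)\le e^{-N/4}$. Finally, $\mathbb Ee^{-N/4}=(\frac34+\frac14e^{-1/4})^k\le0.95^k$. ∎

### 4. Completing the proof

Suppose first that $\xi\ge\sqrt k$. By Lemma S1, $S_\ell\cdots S_1u$ is flat except with probability $\ell2^{-k}$. Equation (B1) and Lemma S3 give

$$|\chi_0(\xi u)-e^{-\xi^2}|\le0.95^k+(\ell+1)2^{-k}+e^{-k}.$$

Since $\ell\le\log_2k$ and $0.95<2^{-1/15}$, this is at most $2^{-k/15}$ for large $k$.

Now suppose $\xi\le\sqrt k$. We show by downward induction on $j$ that there is a random balanced measure $\nu_j$ such that, for all flat $u\in\mathbb C^{D_j}$,

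$$|\chi_j(\xi u)-\mathbb E\Phi_{\nu_j}(\xi u)|\le[1+12(\ell-j)]\,2^{-k}.\tag{B7}$$

Lemma S3 is the case $j=\ell$.

For the step from $j$ to $j-1$, start from Eq. (B1) and replace $\chi_j$ by $\mathbb E\Phi_{\nu_j}$. By Lemma S1, this costs the error at level $j$ plus $2\cdot2^{-k}$. Next replace $S_j$ by $S_j^*$, which costs $10\cdot2^{-k}$ by Lemma S2. Given $\nu_j$, let $Y\in\mathbb C^{D_j}$ have independent entries with law $\nu_j$. By Eq. (B2),

$$\mathbb E\Phi_{\nu_j}(\xi S_j^*u)=\mathbb E\Phi_{\nu_Y}(\xi u).$$

So $\nu_{j-1}=\nu_Y$ satisfies Eq. (B7), which completes the induction.

At level $0$, flatness gives $\sum_x|\xi u_x|^4\le2k^22^{-k/4}$. Equation (B3) with $\zeta=1$ then shows that

$$\Phi_\nu(\xi u)=e^{-\xi^2\|u\|^2}+O(k^22^{-k/4}),$$

uniformly over balanced $\nu$. Moreover,

$$\big|e^{-\xi^2\|u\|^2}-e^{-\xi^2}\big|\le\xi^2e^{-\xi^2/2}\,\big|\|u\|^2-1\big|\le2\cdot2^{-k/8}.$$

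Combining these bounds with Eq. (B7) gives $|\chi_0(\xi u)-e^{-\xi^2}|=O(2^{-k/8})$, which is at most $2^{-k/15}$ for large $k$. ∎
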